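# Sharing One Probe Schedule among Many Users under a Politeness Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mirror that probes an information source on behalf of several users, who disagree about when fresh information matters. Drawing the probe schedule at random can give them a compromise that no fixed schedule of the same size achieves. We determine the worst-case number of additional probes needed to remove the randomness, in the obsolescence model of Eckstein, Gal, and Reiner. If the users' cost kernels span a space of dimension $d$, every random schedule can be replaced by a fixed one whose expected obsolescence is no higher for any user. In every open time window at once, the fixed schedule exceeds the expected number of probes, rounded up, by at most $d-1$. This bound is best possible, and it depends on neither the budget nor the horizon.

For $k$ users and a finite grid of probe times, we attain an excess of $k-1$ in time polynomial for fixed $k$. For unrestricted $k$, a polynomial algorithm comes within a factor $1+\epsilon$ of every user's cost target, with an excess of $O(k\log(2/\epsilon))$.

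## 1 Introduction

Suppose that a mirror keeps a copy of a remote information source, and that the server tolerates at most $n$ probes during a period $[0,T]$. Eckstein, Gal, and Reiner [7] show how to place these probes, given an update intensity $\lambda(\cdot)$ and an importance function $a(\cdot)$ that says when up-to-date information is valuable.

In that model the probe budget belongs to the mirror, while the importance function belongs to a user. A mirror usually has many users. One reads during work hours and another at night, and they may follow different kinds of updates. Even a single user may be unsure of the *preference ratio* $a_1/a_2$ between work hours and other hours.

A natural compromise is a *lottery*, that is, a schedule drawn at random. Lotteries attain every convex combination of cost vectors, and on a finite grid a best one can be found by linear programming. However, their guarantee holds only on average over the draw, and every schedule actually drawn may treat some user badly. We therefore ask:

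> How many additional probes does one fixed schedule need in order to be as good as a lottery for every user?

The answer depends on the *rank* $d$ of the population, the dimension of the space spanned by the users' functions $\lambda(t)a(\tau)$. A population of $k$ users has rank at most $k$. We prove that $d-1$ additional probes always suffice, and that for every $n\ge2$ they may be necessary. For a given $\lambda(\cdot)$, all preference ratios together have rank at most 2, so **one additional probe serves them all**.

The same schedule meets the bound $d-1$ in every time window. Thus any rate limit that the lottery obeys remains valid once the permitted burst is raised by $d-1$. This includes the minimum spacing rule of [7], which cannot in general be kept exactly.

Our method treats the lottery as a large pool of probe times and halves it repeatedly, keeping every second point. Inserting a point into the pool exchanges the two halves from that time onward. A classical theorem of Hobby and Rice lets us place $d-1$ such points so that one half is acceptable to all users. Each halving also discards half of the points inserted earlier, so the excess does not accumulate.

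Section 2 describes the model, and Section 3 proves the main result and its consequences. Section 4 gives algorithms in discrete time, and Section 5 gives worst-case examples. Section 6 discusses earlier work, and Section 7 concludes.

Our upper bounds do not use the product form $\lambda(t)a(\tau)$. They hold for any nonnegative integrable cost kernel, and so also cover nonlinear penalties for delay.

## 2 User and cost models

The probes at times $0$ and $T$ are fixed. A *schedule* is a finite multiset $P\subset[0,T]$ of further, *free* probes. As in [7], the count $n$ includes the probe at $T$, so a schedule with $n$ probes has $|P|=n-1$. We call $P$ *polite* if $|P|\le n-1$ and consecutive probes, including the fixed ones, are at least $\delta\ge0$ apart.

We regard multisets as measures. Thus $Z(W)$ is the number of points of $Z$ in $W$, and $Z(t,\tau]$ is the number in $(t,\tau]$. A *window* is an open interval of the real line. We write $x^+=\max\{x,0\}$. Table 1 collects the main symbols.

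| Symbol | Meaning |
|---|---|
| $\kappa$, $\Vert\kappa\Vert$ | A user's cost kernel, and its integral |
| $d$ | Rank of the population |
| $\overline C_\kappa(P)$ | Expected obsolescence of schedule $P$ |
| $X$, $\mu$ | A lottery, and its expected probe counts |
| $F_\kappa(\mu)$ | Fractional cost (2) |
| $Z$, $q$ | Pool of probe times, and its level |
| $S$, $\sigma_S$ | Inserted points, and their sign function |
| $Z^+$, $Z^-$ | The two halves of $Z+S$ |

Table 1: Summary of notation

### 2.1 Cost model

In [7, 8], consecutive probes at $s$ and $f$ incur the expected cost $\int_s^f\lambda(t)\int_t^f a(\tau)\,d\tau\,dt$. Let $\Delta=\{(t,\tau):0\le t<\tau\le T\}$ and $\kappa(t,\tau)=\lambda(t)a(\tau)$. Summing over the gaps of a schedule gives

$$
\overline C_\kappa(P)=\iint_\Delta \kappa(t,\tau)\,\mathbf 1\{P(t,\tau]=0\}\,d\tau\,dt. \tag{1}
$$

More generally, a *user* is any nonnegative integrable kernel $\kappa$ on $\Delta$, with cost (1). A *population* is a possibly infinite set of users. Its *rank* $d$ is the dimension of its linear span in $L^1(\Delta)$. We assume $1\le d<\infty$.

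For example, if $\lambda(\cdot)$ ranges over a space of dimension $r$ and $a(\cdot)$ over one of dimension $s$, then $d\le rs$. The MicroNet model of [7] has four intensity levels and two importance levels. All nonnegative choices of these six numbers form a population of rank at most 8, however many weeks we plan for.

### 2.2 Lotteries

A *lottery* is a random schedule $X$ with $\mathrm E|X|<\infty$. Its *intensity* is the measure $\mu(W)=\mathrm E\,X(W)$. For any finite measure $\mu$ on $[0,T]$, define

$$
F_\kappa(\mu)=\iint_\Delta\kappa(t,\tau)\,\bigl(1-\mu(t,\tau]\bigr)^+\,d\tau\,dt. \tag{2}
$$

For a schedule $P$, we have $F_\kappa(P)=\overline C_\kappa(P)$.

**Lemma 1** *If $X$ has intensity $\mu$, then $F_\kappa(\mu)\le \mathrm E\,\overline C_\kappa(X)$ for every user $\kappa$.*

**Proof.** The indicator of $X(t,\tau]=0$ is at least $0$ and at least $1-X(t,\tau]$. Its expectation is therefore at least $(1-\mu(t,\tau])^+$. Multiply by $\kappa$ and integrate. □

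## 3 Halving Algorithm in Continuous Time

A *pool at level $q$* is a finite multiset $Z\subset[0,T]$ that stands for the measure $Z/q$. A pool at level 1 is a schedule. We now show how to pass from level $2q$ to level $q$.

Given $Z$ and another finite multiset $S\subset[0,T]$, list the points of $Z+S$ in nondecreasing order. Let $Z^+$ consist of the points in odd positions, and $Z^-$ of those in even positions. Write $\sigma_S(t)=(-1)^{S[0,t]}$, and define $\sigma_Z$ likewise.

Let $\chi(m)=1$ if $m$ is odd and $m<2q$, and let $\chi(m)=0$ otherwise. Set

$$
g_\kappa(t)=\frac{\sigma_Z(t)}{2q}\int_t^T\kappa(t,\tau)\,\chi\bigl(Z(t,\tau]\bigr)\,d\tau. \tag{3}
$$

This function is integrable and linear in $\kappa$. It does not depend on $S$.

**Lemma 2** *For every positive integer $q$:*

*(a) For every interval $W$, the numbers $Z^+(W)$ and $Z^-(W)$ are, in some order, the floor and ceiling of $(Z(W)+S(W))/2$.*

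*(b) For every user $\kappa$,*

$$
F_\kappa(Z^\pm/q)\le F_\kappa\bigl(Z/(2q)\bigr)\mp\int_0^T\sigma_S(t)g_\kappa(t)\,dt.
$$

*(c) For every user $\kappa$, we have $\int_0^T|g_\kappa|\le F_\kappa(Z/(2q))$.*

**Proof.** The points lying in an interval occupy consecutive positions of the list, which proves (a).

For (b), fix $(t,\tau)\in\Delta$ and put $m=Z(t,\tau]$. We claim that

$$
\Bigl(1-\frac{Z^\pm(t,\tau]}{q}\Bigr)^+\le\Bigl(1-\frac m{2q}\Bigr)^+\mp\frac{\sigma_S(t)\sigma_Z(t)\chi(m)}{2q}. \tag{4}
$$

If $m$ is even, each half has at least $m/2$ points in $(t,\tau]$, and (4) follows.

Suppose that $m$ is odd. The first point of $Z+S$ after $t$ has position $Z[0,t]+S[0,t]+1$. It therefore belongs to $Z^+$ exactly when $\sigma_S(t)\sigma_Z(t)=1$. The half containing it has at least $(m+1)/2$ points in $(t,\tau]$, and the other has at least $(m-1)/2$. Hence

$$
Z^\pm(t,\tau]\ge\frac{m\pm\sigma_S(t)\sigma_Z(t)}2 .
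$$

If $m<2q$, this lower bound is at most $q$, and substituting it gives (4). If $m>2q$, it is at least $q$, and both sides of (4) vanish. Multiplying (4) by $\kappa\ge0$ and integrating proves (b).

Part (c) follows from $\chi(m)/(2q)\le(1-m/(2q))^+$. □

To choose $S$, we use the following published result.

**Hobby–Rice theorem [11].** *For any $r$ integrable real functions $g_1,\dots,g_r$ on $[0,T]$, there is a set $S$ of at most $r$ points such that $\int_0^T\sigma_S\,g_j=0$ for all $j$.*

Let $V$ be the span of the population. The integral over $\Delta$ is a nonzero linear functional on $V$. We may therefore choose a basis $\kappa_0,\dots,\kappa_{d-1}$ of $V$ in which $\kappa_0$ has integral 1 and the others have integral 0. These basis functions need not be nonnegative. Every user $\kappa$ has coefficient $\|\kappa\|\ge0$ on $\kappa_0$.

**Algorithm 3** *Given a finite measure $\mu$ and an integer $L\ge0$:*

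$q\leftarrow2^L$
Let $Z$ be the pool with $Z[0,t]=\lfloor q\,\mu[0,t]\rfloor$ for all $t\in[0,T]$
**while** $q>1$
  $q\leftarrow q/2$
  Choose $S$ with $|S|\le d-1$ and $\int\sigma_S\,g_{\kappa_j}=0$ for $j=1,\dots,d-1$
  **if** $\int\sigma_S\,g_{\kappa_0}\ge0$ **then** $Z\leftarrow Z^+$ **else** $Z\leftarrow Z^-$
**end.**

The initial pool exists because its prescribed counting function is integer-valued, nondecreasing, and right-continuous.

**Lemma 4** *The final pool $P_L$ satisfies, for every user $\kappa$ in the population and every window $W$,*

$$
\overline C_\kappa(P_L)\le F_\kappa(\mu)+2^{-L}\|\kappa\|,\qquad P_L(W)\le\lceil\mu(W)\rceil+d-1 .
$$

**Proof.** Initially $Z(t,\tau]>q\,\mu(t,\tau]-1$, so $F_\kappa(Z/q)\le F_\kappa(\mu)+2^{-L}\|\kappa\|$. In each iteration, linearity gives

$$
\int\sigma_S\,g_\kappa=\|\kappa\|\int\sigma_S\,g_{\kappa_0}.
$$

By Lemma 2(b), the chosen half increases no user's fractional cost. This proves the first inequality.

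Now let $W=(s,t)$ and $b=\lceil\mu(W)\rceil$. Initially,

$$
Z(W)\le\lfloor q\,\mu[0,t)\rfloor-\lfloor q\,\mu[0,s]\rfloor\le\lceil q\,\mu(W)\rceil\le qb. \tag{5}
$$

If a pool at level $2q$ has $Z(W)\le2qb+d-1$, then Lemma 2(a) gives

$$
Z^\pm(W)\le\Bigl\lceil\frac{2qb+(d-1)+(d-1)}2\Bigr\rceil=qb+d-1 .
$$

By induction, this bound holds at level 1. □

We can now state the main result.

**Proposition 5** *Let a population have rank $d$, and let $X$ be any lottery. There is a schedule $P$ such that*

$$
\overline C_\kappa(P)\le\mathrm E\,\overline C_\kappa(X)\quad\text{for every user }\kappa\text{ in the population,} \tag{6}
$$

$$
P(W)\le\lceil\mathrm E\,X(W)\rceil+d-1\quad\text{for every window }W. \tag{7}
$$

**Proof.** Apply Algorithm 3 to the intensity of $X$, for $L=1,2,\dots$. Taking a window that contains $[0,T]$ shows that the sizes $|P_L|$ are bounded. Along a subsequence the sizes are equal, and the sorted probe times converge to those of a schedule $P$.

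If neither $t$ nor $\tau$ belongs to $P$, then eventually $P_L(t,\tau]=P(t,\tau]$. Dominated convergence gives $\overline C_\kappa(P_L)\to\overline C_\kappa(P)$ for every user, so Lemmas 1 and 4 imply (6). Since a window is open, we have $P(W)\le\liminf P_L(W)$, which gives (7). □

Repeated probes, and free probes at $0$ or $T$, can be deleted without changing any cost. For the two constraints of [7], we obtain the following.

**Corollary 6** *If $X$ is always polite, there is a schedule $0=p_0<p_1<\dots<p_{n'}=T$ satisfying (6), with*

$$
n'\le n+d-1,\qquad p_l-p_i\ge(l-i-d+1)\,\delta\quad\text{for all }i<l. \tag{8}
$$

**Proof.** The bound on $n'$ is (7) for $W=(0,T)$. For the spacing bound, let $m=l-i-d+1$. We may assume that $m\ge1$ and $\delta>0$.

If $p_l-p_i<m\delta$, some window $W$ of length $m\delta$ contains $p_i,\dots,p_l$. Suppose that it contains $c$ of the two fixed probes. A polite schedule has at most $m-c$ free probes in $W$. By (7), our schedule has at most $m+d-1=l-i$ probes there, counting the fixed ones. This is a contradiction. □

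The next consequence does not mention lotteries. It says that, up to the allowance (8), the only obstacles to satisfying a group are single-user problems.

**Corollary 7** *Let users $\kappa_1,\dots,\kappa_k$ have rank $d$ and cost targets $c_1,\dots,c_k$. Suppose that for every $w\in[0,\infty)^k$, some polite schedule costs the user $\sum_jw_j\kappa_j$ at most $\sum_jw_jc_j$. Then one schedule satisfying (8) meets all $k$ targets.*

**Proof.** The cost vectors of polite schedules form a compact set, so their convex hull is compact. If this hull missed $\{x:x\le c\}$, a strictly separating hyperplane would give a vector $w\ge0$ that violates the hypothesis. Hence some finite lottery of polite schedules meets the targets. Apply Corollary 6. □

When the users share $\lambda(\cdot)$, the hypothesis concerns the problem of [7] with importance function $\sum_jw_ja_j$.

Users who tolerate a higher cost need fewer probes.

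**Corollary 8** *For $k$ users, a lottery $X$, and an integer $\rho\ge1$, some schedule costs each user at most $\rho$ times as much as $X$ and satisfies (7) with $d$ replaced by $\lceil k/\rho\rceil$.*

**Proof.** Let $c_j$ be user $j$'s expected cost under $X$, and let $\eta>0$. Divide the users into $\lceil k/\rho\rceil$ groups of size at most $\rho$. Replace each group by the single user $\sum_j\kappa_j/(c_j+\eta)$, summed over its members. The lottery costs this user at most $\rho$.

Proposition 5 then gives a schedule that costs each original user $j$ at most $\rho(c_j+\eta)$. Let $\eta\to0$, and pass to a subsequence as in the proof of that proposition. □

A small change to the algorithm bounds the *total* excess over disjoint windows.

**Proposition 9** *Let a population have rank $d$, let $X$ be a lottery, and let $W_1,\dots,W_r$ be disjoint windows with $b_s=\lceil\mathrm E\,X(W_s)\rceil$. Some schedule satisfies (6) and*

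$$
\sum_{s=1}^r\bigl(P(W_s)-b_s\bigr)^+\le d-1 .
$$

**Proof.** In Algorithm 3, choose $|S|\le d$ so that $\int\sigma_S\,g_{\kappa_j}=0$ for all $d$ basis functions. Then neither half increases any user's fractional cost.

Put $E_q(Z)=\sum_s(Z(W_s)-qb_s)^+$, which is initially zero by (5). For integers $m$ and $b$,

$$
(\lceil m/2\rceil-qb)^++(\lfloor m/2\rfloor-qb)^+=(m-2qb)^+ .
$$

If $E_{2q}(Z)\le d-1$, Lemma 2(a) therefore gives

$$
E_q(Z^+)+E_q(Z^-)=E_{2q}(Z+S)\le2d-1 .
$$

One half has $E_q\le d-1$, and we keep that half. The limit is taken as before. □

This result applies to a mirror of $r$ servers, each with its own budget. Lay their planning periods end to end, and let $W_s$ be the interior of the $s$-th period. A user's total cost has the form (1), with a kernel that vanishes unless $t$ and $\tau$ lie in the same period. If these combined kernels have rank $d$, the total overrun across all servers is at most $d-1$, regardless of $r$.

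## 4 Computing a Shared Schedule in Discrete Time

As in [7], we now restrict probes to a grid $0=t_0<t_1<\dots<t_N=T$. There are $k$ users $\kappa_1,\dots,\kappa_k$, and we write $F_j$ for $F_{\kappa_j}$.

For $0\le i\le l<N$, let $w_j(i,l)$ be the integral of $\kappa_j$ over the part of $\Delta$ with $t\in[t_i,t_{i+1})$ and $\tau\in[t_l,t_{l+1})$. For a measure on the grid,

$$
F_j(\mu)=\sum_{i\le l}w_j(i,l)\,\bigl(1-\mu(t_i,t_l]\bigr)^+ .
$$

The input consists of these weights and positive targets $c_j$, all rational, together with a list of windows and integer limits $b_W$. Both politeness constraints can be expressed by $O(N^2)$ such limits.

We begin by finding $\mu\ge0$ on the grid with

$$
F_j(\mu)\le c_j\quad(j=1,\dots,k),\qquad\mu(W)\le b_W\quad\text{for all listed }W. \tag{9}
$$

With one auxiliary variable for each positive part, this is a linear program of polynomial size. By Lemma 1, it is feasible whenever some lottery on the grid obeys the limits and meets the targets.

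We must keep the inserted points on the grid. For a pool $Z$ on the grid, let

$$
G_j(i)=\int_{t_i}^{t_{i+1}}g_{\kappa_j}=\frac{\sigma_Z(t_i)}{2q}\sum_{l\ge i}w_j(i,l)\,\chi\bigl(Z(t_i,t_l]\bigr).
$$

Say that $s\in[-1,1]^N$ *fits* a multiset $S$ of grid points if $s_i=\sigma_S(t_i)$ whenever $t_{i+1}\notin S$.

**Lemma 10** *If $Z$ and $S$ lie on the grid and $s$ fits $S$, then*

$$
F_j(Z^\pm/q)\le F_j\bigl(Z/(2q)\bigr)\mp\sum_is_iG_j(i).
$$

**Proof.** It suffices to prove (4) for each interval $(t_i,t_l]$, with $s_i$ in place of $\sigma_S(t_i)$. This is immediate if $t_{i+1}\notin S$ or $\chi(m)=0$.

Otherwise $m$ is odd, so $l>i$ and the interval contains the inserted point $t_{i+1}$. Both halves then have at least $(m+1)/2$ points in it. The left side of (4) is at most $1-m/(2q)-1/(2q)$, which suffices for every $s_i\in[-1,1]$. □

Let $\hat g_j$ be the step function equal to $G_j(i)/(t_{i+1}-t_i)$ on $[t_i,t_{i+1})$. Given any finite $S'\subset[0,T]$, form $S$ by moving each point of $(t_i,t_{i+1}]$ to $t_{i+1}$. Let $s_i$ be the mean of $\sigma_{S'}$ on $[t_i,t_{i+1})$. Then $s$ fits $S$, and

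$$
|S|=|S'|,\qquad\sum_is_iG_j(i)=\int\sigma_{S'}\,\hat g_j. \tag{10}
$$

For a polynomial algorithm we need an approximate substitute for the Hobby–Rice theorem. The next lemma follows the method of Alon and Graur [3]. It uses the Beck–Fiala rounding theorem [5] in this form: if every column of a rational matrix $A$ has $\ell_1$-norm at most $\beta$, then any rational $x$ with entries in $[-1,1]$ can be rounded in polynomial time to a sign vector $y$ with $\|A(x-y)\|_\infty\le2\beta$.

**Lemma 11** *Let $h_1,\dots,h_k$ be rational step functions with $\int|h_j|\le1$, and let $r\ge1$ be an integer. In time polynomial in the input size and $r$, we can find $S'$ with $|S'|\le k(r+1)-1$ and $|\int\sigma_{S'}h_j|\le2^{1-r}$ for all $j$.*

**Proof.** Measure intervals by the integral of $\sum_j|h_j|$. Divide $[0,T]$ into $2k$ intervals of equal mass, which is at most $1/2$. Call them *floating*, and give each the value 0. We maintain a step function $\sigma$ with values in $[-1,1]$ and $\int\sigma h_j=0$ for all $j$.

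In each of $r$ rounds, regard the floating values as unknowns, and find a vertex of the polytope defined by these $k$ equations and the bounds. At most $k$ values lie strictly between $-1$ and $1$. Freeze the others. Except in the last round, bisect each remaining floating interval by mass, giving both parts its value.

We have made at most $2k-1+k(r-1)$ cuts, and every floating interval now has mass at most $2^{-r}$. Round the floating values by the Beck–Fiala theorem with $\beta=2^{-r}$. Up to an overall sign, the result is the required $\sigma_{S'}$. Every cut is a quantile of a fixed rational step function, so all numbers have polynomial length. □

**Proposition 12** *Suppose that (9) is feasible.*

*(a) In time $(N+2)^{k-1}$ times a polynomial in the input size, we can find a grid schedule that meets every target and has $P(W)\le b_W+k-1$ for all listed $W$.*

*(b) Given a rational $\epsilon\in(0,1]$, we can find in polynomial time a grid schedule that costs each user $j$ at most $(1+\epsilon)c_j$ and has, for all listed $W$,*

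$$
P(W)\le b_W+k\bigl(6+\lceil\log_2(1/\epsilon)\rceil\bigr).
$$

**Proof.** Start from a solution of (9) and the initial pool of Algorithm 3, storing multiplicities in binary.

(a) Let $D$ be a common denominator of the weights and targets. Choose $L$, of polynomial magnitude, with $2^{-L}\|\kappa_j\|<1/D$ for all $j$.

At each level, the Hobby–Rice theorem and (10) give a multiset $S$ of at most $k-1$ grid points, and a vector $s$ fitting it, with $\sum_is_iG_j(i)=0$ for $j<k$. We find such a pair by trying at most $(N+2)^{k-1}$ multisets and solving a linear program for each. Keep $Z^+$ if $\sum_is_iG_k(i)\ge0$, and $Z^-$ otherwise.

By Lemma 10, no fractional cost increases. The window bound follows as in Lemma 4. User $j$'s final cost is a multiple of $1/D$ below $c_j+1/D$, and so is at most $c_j$.

(b) Choose $L$ with $2^{-L}\|\kappa_j\|\le\epsilon c_j/4$ for all $j$. To pass to level $q=2^\ell$, apply Lemma 11 with

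$$
h_j=\hat g_j\big/F_j\bigl(Z/(2q)\bigr),\qquad r=r_\ell=\ell+4+\lceil\log_2(1/\epsilon)\rceil .
$$

Lemma 2(c) gives $\int|h_j|\le1$. If the denominator vanishes, then so does $\hat g_j$, and we take $h_j=0$.

Move the points to the grid as in (10), and keep either half. By Lemma 10, each fractional cost grows by a factor of at most $1+\epsilon2^{-\ell}/8$. The final cost is therefore at most

$$
(1+\epsilon/4)\,e^{\epsilon/4}\,c_j\le(1+\epsilon)c_j .
$$

Finally, let $x_\ell=Z(W)-2^\ell b_W$ for the pool at level $2^\ell$. We have $x_L\le0$ by (5), and $x_\ell\le\bigl(x_{\ell+1}+k(r_\ell+1)\bigr)/2$ by Lemma 2(a). Thus

$$
x_0\le\sum_{\ell\ge0}2^{-\ell-1}k(r_\ell+1)=k\bigl(6+\lceil\log_2(1/\epsilon)\rceil\bigr).\qquad\square
$$

For a fixed $\lambda(\cdot)$, every preference ratio is a nonnegative combination of a user who cares only about work hours and one who cares only about the other hours. Part (a) with $k=2$ thus handles all preference ratios in polynomial time.

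## 5 Worst-Case Examples

### 5.1 The number of additional probes

The bounds of Section 3 are attained within the original model of [7], even when all users share a constant update intensity.

**Proposition 13** *Let $k\ge2$, $0\le e\le k-2$, and $n\ge k-e$ be integers, and let $0<\rho<k/(e+1)$. There are $k$ users of rank $k$, with $\lambda\equiv1$ and $\{0,1\}$-valued step functions $a_j$, and a lottery of schedules with $n$ probes, such that every schedule with at most $n+e$ probes costs some user more than $\rho$ times as much as the lottery.*

**Proof.** Let $M=n+e$, let $R\ge3$ be large, and put $T=R^M+1$ and $I_i=[R^i,R^i+1]$. For $j<k$, let $a_j$ be the indicator of $I_j$. Let $a_k$ be the indicator of $I_k\cup\dots\cup I_M$. The supports are disjoint, so the rank is $k$. User $j$'s cost is the integral of $a_j(\tau)$ times the time elapsed since the last probe.

The lottery probes at $R^i$ for every $i$ with $k<i\le M$. It also probes at $R^i$ for a uniformly random set of $k-e-1$ indices from $\{1,\dots,k\}$. This makes $n-1$ free probes.

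The interval $I_i$ contributes $1/2$ when $R^i$ is probed, and at most $R^i+1/2$ otherwise. The expected cost to user $j$ is therefore at most

$$
\frac{e+1}{k}R^j+\frac M2 .
$$

A schedule with at most $n+e$ probes has at most $M-1$ free ones. It must miss one of the $M$ disjoint windows $J_i=(R^{i-1}+1,\,R^i+1)$. User $j=\min\{i,k\}$ then pays at least

$$
R^i-R^{i-1}-1\ge R^j(1-2/R).
$$

The ratio of the two costs is at least

$$
\frac{1-2/R}{(e+1)/k+M/(2R)},
$$

which exceeds $\rho$ for large $R$. □

Taking $e=k-2$ and $\rho=1$ shows that $d-1$ is optimal in Propositions 5 and 9, for every $d\ge2$ and $n\ge2$. For an integer $\rho<k$, taking $e=\lceil k/\rho\rceil-2$ shows that Corollary 8 is optimal as well.

The spacing allowance in (8) is also necessary. Take $n=2$ and $e=k-2$, let $\delta$ be the length of the horizon above, and add at each end a period of length $\delta$ on which $\lambda$ and all $a_j$ vanish. The lottery is now polite. Yet every schedule that is as good for all users probes each of the $k$ windows $J_i$, and so has $k$ probes spanning less than $\delta$.

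### 5.2 The cost of computation

One might hope for an excess of $O(k)$ in polynomial time, with no loss in cost. For general kernels, this would require progress on *necklace splitting*. In that problem a string of beads has $k$ colors, each occurring an even number of times. It must be cut and shared so that each of two people receives half of every color.

**Proposition 14** *Suppose that a polynomial algorithm achieves Proposition 12(a), for arbitrary nonnegative weights, with an excess of $f(k)$ in place of $k-1$. Then necklaces with $k$ colors can be split in polynomial time using at most $3f(2k+1)+1$ cuts.*

**Proof.** For $B$ beads, use $2B$ interior grid points and a limit of $B$ free probes. Bead $b$ corresponds to points $2b-1$ and $2b$.

One user pays 1 for each adjacent pair of these points containing no probe, and has target $1/2$. Each color has two users. The first pays 1 for each unprobed odd point of that color, and the second for each unprobed even point. Each has half the number of beads of that color as a target. A fair lottery between all odd points and all even points meets every target.

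Let $e=f(2k+1)$, and run the algorithm. Every bead has at least one probe, so at most $e$ beads have two. Give the beads probed only at their odd point to one person, and those probed only at their even point to the other. The targets ensure that neither receives more than half of any color. We can therefore assign the doubly probed beads to make the shares equal.

Since every adjacent pair contains a probe, an odd-only bead is never followed immediately by an even-only bead. Hence ownership changes at most once in each of the at most $e+1$ runs between doubly probed beads. Cutting there, and on both sides of each doubly probed bead, takes at most $3e+1$ cuts. □

The best polynomial algorithm that we know of for necklace splitting uses $O(k\log m)$ cuts, where $m$ is the largest number of beads of one color [3].

## 6 Related Work in the Scheduling and Fair Division Literature

The cost model comes from Gal and Eckstein [8]. The politeness constraints and the grid formulation come from [7], which optimizes for one importance function at a time. Cohen *et al.* [6] and Mahmoody *et al.* [14] compare deterministic and randomized probing in other models, and obtain multiplicative guarantees for a single objective. Our guarantee is additive in the number of probes and loses nothing in any user's cost. For $d=1$, our construction is essentially systematic sampling [13].

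In discrete time, our problem is to choose points that hit a prescribed weight of intervals from each of $k$ classes. Proposition 12(a) bounds the additive integrality gap of the natural linear program by $k-1$. For general covering problems with $k$ classes, Inamdar and Varadarajan [12] obtain multiplicative guarantees with a $\log k$ term. The result closest in form to ours is that of Bandyapadhyay *et al.* [4] for colorful center location. It opens $k-1$ additional centers for $k$ classes, but also doubles the covering radius. We know of no earlier bound of $k-1$ for intervals without such a relaxation, nor of one that holds in all windows at once.

The closest method is the patching of Grandoni and Zenklusen [10] for matchings with two budgets, extended to more budgets in [9]. They express a fractional solution as a convex combination of integral ones and merge these one at a time. Applied to probe schedules, that plan would use order $k$ mergers, each with order $k$ switches between schedules, for a quadratic excess.

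Repeated halving with a bounded number of pieces is due to Stromquist and Woodall [15], and it also appears in Alon's work on necklaces [2]. Alishahi and Meunier [1] delete a few vertices of a colored path so that the rest divides fairly into two independent sets. This is akin to our use of inserted points to change parity. What we add is the pool with the cost $F_\kappa$, together with Lemma 2. In this representation, an inserted point both exchanges the halves and pays for the exchange, and old and new points are shared evenly in every window.

## 7 Conclusion

For a population of rank $d$, randomization is worth at most $d-1$ probes, and in the worst case exactly that many. The same allowance handles the total budget, the spacing rule, and all other limits on time windows simultaneously. For the work-hours importance functions of [7] and a given update intensity, it is a single probe. All our results are worst-case statements, and we have not tested the algorithms on data feeds.

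Two questions remain. First, with $e\le k-2$ additional probes, the best cost factor that can be guaranteed to $k$ users lies between $k/(e+1)$ and $\lceil k/(e+1)\rceil$. We have determined it only when these agree. Second, our algorithm for the sharp bound is polynomial only for fixed $k$. Proposition 14 explains the difficulty for general kernels, but the product form $\lambda(t)a(\tau)$ may permit something faster.

## References

[1] M. Alishahi and F. Meunier. Fair splitting of colored paths. *Electronic Journal of Combinatorics*, 24(3), 2017.

[2] N. Alon. Splitting necklaces. *Advances in Mathematics*, 63:247–253, 1987.

[3] N. Alon and A. Graur. Efficient splitting of measures and necklaces. arXiv:2006.16613, 2020.

[4] S. Bandyapadhyay, T. Inamdar, S. Pai, and K. Varadarajan. A constant approximation for colorful $k$-center. In *Proceedings of the European Symposium on Algorithms (ESA)*, 2019.

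[5] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[6] E. Cohen, A. Hassidim, H. Kaplan, Y. Mansour, D. Raz, and Y. Tzur. Probe scheduling for efficient detection of silent failures. arXiv:1302.0792, 2013.

[7] J. Eckstein, A. Gal, and S. Reiner. Optimal information monitoring under a politeness constraint. RUTCOR Research Report RRR 16-2005, Rutgers University, 2005.

[8] A. Gal and J. Eckstein. Managing periodically updated data in relational databases: A stochastic modeling approach. *Journal of the ACM*, 48(6):1141–1183, 2001.

[9] F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 146:525–554, 2014.

[10] F. Grandoni and R. Zenklusen. Optimization with more than one budget. arXiv:1002.2147, 2010.

[11] C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, 16:665–670, 1965.

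[12] T. Inamdar and K. Varadarajan. On the partition set cover problem. arXiv preprint, 2018.

[13] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20:333–354, 1949.

[14] A. Mahmoody, E. M. Kornaropoulos, and E. Upfal. Optimizing static and adaptive probing schedules for rapid event detection. arXiv:1509.02487, 2015.

[15] W. Stromquist and D. R. Woodall. Sets on which several measures agree. *Journal of Mathematical Analysis and Applications*, 108:241–248, 1985.
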